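# A Stepsize Barrier for Endpoint Algorithms in Decentralized Nonconvex Optimization with Multiple Local Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many decentralized and federated algorithms, each agent takes $\tau$ drift-corrected gradient steps of size $\alpha$, and only the point it reaches is used afterwards. For general smooth nonconvex objectives, the guarantees of these algorithms require $\alpha=O(1/\tau)$. We show that a restriction of this kind is unavoidable for algorithms that see only such endpoints, whatever corrections, memory and communication they use. Let the local objectives on $\mathbb R^n$ be $L$-smooth and $\ell$-weakly convex, and let $\alpha L\le2$. If $\alpha(L+\tau\ell)<2$, an endpoint algorithm attains consensus and stationarity on every connected network, up to a noise floor when gradients are stochastic. If $\alpha\tau\ell$ exceeds a universal constant times $\log\tau$, every deterministic endpoint algorithm with exact gradients needs $\Omega(n)$ local phases in the worst case to decrease the objective at all. With stochastic gradients at a fixed signal-to-noise ratio, every randomized endpoint algorithm needs $\Omega(\min\{n,e^{\alpha\tau\ell/18}\})$ phases in the worst case to reduce the gradient norm by one fifth. Both lower bounds hold with two agents and a strongly convex global objective.

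## I. Introduction

A standard way to save communication is to let each agent take $\tau$ gradient steps between exchanges. On heterogeneous data these steps drift, so SCAFFOLD [2], K-GT [3] and LED [4] add a correction to the local gradient. Liu, Wang and Wang [1] recently proposed MILE, which builds the correction into a two-step recursion. They wrote this recursion as a periodic system, lifted it over one period, and proved consensus and stationarity for nonconvex objectives.

All of these guarantees require $\alpha=O(1/(L\tau))$, so $\tau$ local steps are certified to travel no farther than one ordinary step. This can cancel the benefit of local updates [5]. The restriction can be relaxed under strong convexity with random communication [6], or under Hessian similarity [8]. It is natural to ask whether a better correction or outer update removes it for general nonconvex problems. Existing results leave this open for two reasons.

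- **Negative Results Concern Particular Methods:** The bounds in [9]–[11] treat uncorrected local updates, and the worst-case computations in [5] treat one gradient-tracking method. They do not exclude a better design.
- **General Lower Bounds Ignore the Stepsize:** The lower bounds in [12], [13] allow direct access to gradients, so the local stepsize plays no role in them.

We use the lifting viewpoint of [1] as a model of information. The lifted system sends a starting point and a correction to the endpoint of $\tau$ local steps. We ask what any algorithm can achieve when it accesses the objectives only through this map. Our **contributions** are as follows, for $L$-smooth, $\ell$-weakly convex objectives and $\alpha L\le2$. The case $\ell=L$ is the general smooth nonconvex setting.

- **Barrier with Exact Gradients:** If $\alpha\tau\ell\ge C_0\log\tau$ for a universal constant $C_0$, no deterministic endpoint algorithm can guarantee any decrease of the objective within $(n-5)/9$ local phases per agent (Theorem 2). Starting points and corrections may be arbitrary and unbounded. To our knowledge, this is the first stepsize barrier that holds for arbitrary drift corrections.
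- **Barrier with Stochastic Gradients:** At a fixed signal-to-noise ratio, the worst-case number of phases grows exponentially in $\alpha\tau\ell$ until it reaches the order of $n$ (Theorem 3). This bound loses no logarithm, covers randomized algorithms, and allows the gradient at each endpoint to be revealed.
- **Consensus and Optimality Below the Barrier:** An endpoint algorithm reaches consensus and stationarity, up to the noise floor, whenever $\alpha(L+\tau\ell)<2$ (Theorem 1). This condition does not involve the network.

For $\ell=L$ and exact gradients, the largest stepsize at which a deterministic endpoint algorithm has a dimension-free guarantee therefore lies between $2/(L(\tau+1))$ and $C_0\log\tau/(L\tau)$. We do not close this logarithmic gap.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the norm of a Hilbert space and $\|\cdot\|_F$ for the Frobenius norm. A function is $L$-smooth if its gradient is $L$-Lipschitz. The derivatives of a map $\phi$ are $\mathrm D\phi[\cdot]$ and $\mathrm D^2\phi[\cdot,\cdot]$. A bar denotes the average over agents. The letter $C$ denotes a universal constant that may change from line to line.

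### B. Problem Settings

A network of $N\ge2$ agents, started at the origin, minimizes $f(x)=\frac1N\sum_{i=1}^Nf_i(x)$ over $\mathbb R^n$.

**Assumption 1.** Each $f_i$ is $L$-smooth and $f_i+\frac\ell2\|\cdot\|^2$ is convex, where $0\le\ell\le L$.

**Assumption 2.** The gap $\Delta=f(0)-\inf f$ is finite.

**Assumption 3.** The mixing matrix $W$ is symmetric, is supported on the network, and satisfies $W\mathbf 1=\mathbf 1$. Its eigenvalues obey $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$.

**Assumption 4.** A gradient evaluation returns $\nabla f_i(x)+\omega$. Conditionally on the past, $\mathbb E\,\omega=0$ and $\mathbb E\|\omega\|^2\le\sigma^2$. Exact gradients correspond to $\sigma=0$.

Fix $\tau\ge2$ and $0<\alpha\le2/L$. A *local phase* of agent $i$ with starting point $x$ and correction $h$ is
$$z_0=x,\qquad z_{t+1}=z_t-\alpha\big(\nabla f_i(z_t)+\omega_t-h\big),\quad 0\le t<\tau. \tag{1}$$
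Its *endpoint* is $\Phi_i(x,h)=z_\tau$.

**Definition 1.** An *endpoint algorithm* accesses the objectives only through endpoints. Each query $(i,x,h)$, and the output $\hat x$, may be any function of the problem parameters and of all earlier endpoints of all agents. A randomized algorithm may also use a random seed.

Memory and communication are unrestricted. The output may be one agent's variable, the network average, or any other point.

This class contains federated averaging with any server optimizer. It also contains K-GT, LED and SCAFFOLD (option II) when their corrections start at zero.

MILE belongs to the class after its first communication round. To see this, put $h_i(t)=\nabla f_i(x_i(t-1))+(x_i(t)-x_i(t-1))/\alpha$. The local recursion of MILE becomes (1) with $h_i(t)$ constant. The transmitted vector is the endpoint, and mixing changes $h_i$ by a linear combination of endpoints.

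## III. Algorithm Description

Suppose that $\alpha(L+\tau\ell)<2$, and define
$$\gamma=1-\frac{\alpha(L+\tau\ell)}2,\qquad \kappa=1+\alpha\tau L,\qquad J=\Big\lceil\frac{80\kappa^2}{\gamma^2}\Big\rceil .$$
A noiseless phase stands still when $h=\nabla f_i(x)$. An agent can therefore try to learn its gradient by adjusting $h$ against the observed displacement:
$$h^+=h-\frac{\gamma}{4\alpha\tau}\big(\Phi_i(x,h)-x\big). \tag{2}$$

We feed these estimates into the exact diffusion recursion [15], with Chebyshev mixing [16]. Let $\widehat W$ be a polynomial in $W$ that equals $1$ at $1$ and has modulus at most $1/10$ on $[-1,\lambda_2]$. Applying it costs $O((1-\lambda_2)^{-1/2})$ communication rounds, with one vector sent per agent in each round.

**Algorithm 1.** Set $x_i(0)=x_i(-1)=h_i(-1)=0$. For $k=0,\dots,K-1$, each agent $i$ does the following.

1. Starting from $h_i(k-1)$, apply (2) $J$ times at $x=x_i(k)$. Call the result $h_i(k)$.
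2. Update
$$x_i(k+1)=\sum_{j=1}^N\widehat W_{ij}\Big\{2x_j(k)-x_j(k-1)-\frac{h_j(k)-h_j(k-1)}{2L}\Big\}. \tag{3}$$

The purpose of Algorithm 1 is to show which stepsizes are usable. We do not claim that it is faster than methods with direct access to gradients.

## IV. Convergence Analysis

### A. Consensus and Optimality Below the Barrier

**Lemma 1.** Under Assumptions 1 and 4, if $\alpha(L+\tau\ell)<2$, then (2) satisfies
$$\mathbb E\|h^+-\nabla f_i(x)\|^2\le\Big(1-\frac{\gamma^2}{16\kappa^2}\Big)\|h-\nabla f_i(x)\|^2+\frac{2\kappa\sigma^2}\tau .$$

**Theorem 1.** Let Assumptions 1–4 hold and $\alpha(L+\tau\ell)<2$. With $\zeta^2=\frac1N\sum_i\|\nabla f_i(0)\|^2$, Algorithm 1 satisfies
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\Big[\|\nabla f(\bar x(k))\|^2+\frac{L^2}N\sum_{i=1}^N\|x_i(k)-\bar x(k)\|^2\Big]\le\frac{4L\Delta+\zeta^2}K+\frac{448\kappa^3\sigma^2}{\gamma^2\tau}.$$

*Proof.* See Appendix A for both statements. ∎

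With exact gradients, the left side falls below $\epsilon^2$ after $O\big((L\Delta+\zeta^2)\epsilon^{-2}(1-\lambda_2)^{-1/2}\big)$ communication rounds. For general smooth objectives, this dependence on $\epsilon$ and on the spectral gap matches the lower bound of [12].

### B. An Invariant Subspace of the Lifted System

The next lemma is the core of the paper. It gives a function whose gradient points out of a subspace $V$, although no endpoint reveals this.

**Lemma 2.** There are universal constants $T,\tau_0,C_1\ge2$ with the following property. For each $\tau\ge\tau_0$ there are a Hilbert space $V\oplus Y$ with $\dim V=\infty$ and a $(C_1\log\tau)$-smooth function $F$ on it such that:

(a) $F(w)=-\frac12\|w\|^2$ for $w\in V$, and $\nabla F(0)\ne0$.

(b) For all $X_0,h\in V$, the iteration $X_{t+1}=X_t-\frac T\tau(\nabla F(X_t)-h)$ has $X_\tau\in V$.

(c) The vectors $h,X_0,\dots,X_\tau$ lie in the sum of a fixed three-dimensional subspace and a subspace of dimension at most nine.

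*Proof.* See Appendices B and C. ∎

In the construction, two coordinates of $Y$ go around a circle exactly once per phase. Gradient descent cannot cycle on its own, so the circular motion is driven by the concave part on $V$. The main difficulty is to make the return exact for every $h$. This includes corrections chosen to stop the motion in $V$ and corrections of arbitrarily large norm.

### C. The Stepsize Barrier

**Theorem 2.** There is a universal constant $C_0$ such that the following holds. Let $\sigma=0$, $\alpha L\le2$,
$$\alpha\tau\ell\ge C_0\log\tau,\qquad n\ge9K+5 .$$
Consider any deterministic endpoint algorithm that runs at most $K$ phases per agent. There are objectives satisfying Assumption 1, with $f$ being $L/4$-strongly convex, on which its output obeys
$$f(\hat x)\ge f(0),\qquad\|\nabla f(\hat x)\|\ge\tfrac12\|\nabla f(0)\| .$$
The value $\|\nabla f(0)\|>0$ may be prescribed in advance.

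*Proof.* Since $\alpha\ell\le2$, a large $C_0$ forces $\tau\ge\tau_0$. Take $F$ from Lemma 2 and put
$$\widetilde F(x)=\frac{T\lambda^2}{\alpha\tau}F(x/\lambda).$$
Choose $\lambda>0$ so that $\|\nabla\widetilde F(0)\|/N$ has the prescribed value. For $C_0\ge2TC_1$, the function $\widetilde F$ is $\ell/2$-smooth and satisfies $\widetilde F(w)\ge-\frac\ell4\|w\|^2$ on $V$. It has properties (b) and (c) with stepsize $\alpha$.

Let $f_i=\frac L2\|\cdot\|^2$ for $i\ge2$. We answer the queries to agent 1 by a resisting oracle [24]. Maintain a subspace $\mathcal K\subset\mathbb R^n$, initially $\{0\}$, and a linear isometry $U:\mathcal K\to V$. Given a query $(x,h)$, proceed as follows.

1. Enlarge $\mathcal K$ to contain $x$ and $h$, and extend $U$ with values in $V$.
2. Run the phase for $\widetilde F$ from $Ux$ with correction $Uh$. Its endpoint $z$ lies in $V$.
3. If $z\notin U\mathcal K$, add one direction to $\mathcal K$ and extend $U$ so that $z\in U\mathcal K$. Return $U^{-1}z$.

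At the end, add $\hat x$ to $\mathcal K$ as in step 1. All these extensions are possible because $\dim V=\infty$ and $\dim\mathcal K\le3K+1\le n$.

By (c), the space $U\mathcal K$, all simulated iterates and $\nabla\widetilde F(0)$ span at most $9K+5$ dimensions. Extend $U$ to an isometry $\mathbb R^n\to V\oplus Y$ whose range contains them, and set $f_1=\widetilde F\circ U$. Every gradient used in the simulation equals $Uh-(z_{t+1}-z_t)/\alpha$, so it lies in the range of $U$. Hence all the answers are true endpoints for $f_1$, and $\|\nabla f(0)\|$ has the prescribed value.

The function $f$ is strongly convex with modulus at least $(N-\frac32)L/N\ge L/4$. Since $U\hat x\in V$,
$$Nf(\hat x)\ge\Big(\frac{(N-1)L}2-\frac\ell4\Big)\|\hat x\|^2\ge0=Nf(0).$$
Strong convexity and smoothness then give
$$\|\nabla f(\hat x)\|^2\ge\tfrac L2\big(f(\hat x)-\inf f\big)\ge\tfrac L2\Delta\ge\tfrac14\|\nabla f(0)\|^2.\qquad∎$$

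**Remark 1.** The obstruction is nonlinear. If $f_i$ is quadratic with Hessian $H$ and $\alpha L\le1$, then $\Phi_i(x,h)-x=\Gamma(h-\nabla f_i(x))$ with $\Gamma=\alpha\sum_{t<\tau}(I-\alpha H)^t\succeq\alpha I$. An update of the form (2) with a small enough gain then recovers gradients at a dimension-free rate for every $\tau$. Linear periodic systems can show that a particular method diverges, but they cannot yield Theorem 2.

## V. Convergence Analysis with Stochastic Gradients

Theorem 1 already includes noise. The next result is the corresponding lower bound. Its parameter $\nu$ is the signal-to-noise ratio of a minibatch of $\tau$ gradients of $f_1$ at the origin.

**Theorem 3.** There is a universal constant $c_0>0$ such that the following holds. Let $\sigma>0$, $\nu\ge1$, $\alpha L\le2$ and
$$1\le K\le c_0\,\nu^{-3}\min\{n,\ e^{\alpha\tau\ell/18}\}.$$
Consider any randomized endpoint algorithm that runs at most $K$ phases per agent. It may also receive the exact gradient at each endpoint. There are $C^\infty$ objectives satisfying Assumption 1 and Gaussian noise satisfying Assumption 4 such that $f$ is $L/4$-strongly convex, $\|\nabla f_1(0)\|=N\|\nabla f(0)\|=\nu\sigma/\sqrt\tau$, and
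$$\mathbb P\big(\|\nabla f(\hat x)\|\ge\tfrac45\|\nabla f(0)\|\big)\ge\tfrac12 .$$

*Proof.* See Appendix D. ∎

To compare the two bounds, take $N=2$, $\ell=L$ and a large constant $\nu$. If $\alpha\tau L\le1/2$, the bound of Theorem 1 on these instances is at most $(10/K+C/\nu^2)\|\nabla f(0)\|^2$. A constant number of phases then halves the gradient norm with probability above one half. By Theorem 3, the same task needs $\Omega(\min\{n,e^{\alpha\tau L/18}\})$ phases. In high dimension, its cost can therefore stay bounded only if $\alpha=O(1/(L\tau))$.

## VI. Comparisons with Existing Works

### A. Admissible Stepsizes

Table I compares stepsize conditions for general $L$-smooth nonconvex objectives.

**Table I**

| Method | Stepsize | Conclusion |
|---|---|---|
| MILE [1] | $O(1/(L\tau^2))$ or smaller, network dependent | Converges |
| K-GT [3], LED [4] | $O(1/(L\tau))$, network dependent | Converges |
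| ProxSkip with mean phase length $\tau$ [7] | $O((1-\lambda_2)/(L\tau))$ | Converges |
| Algorithm 1 | Any $\alpha<2/(L(\tau+1))$ | Converges on every connected network |
| Any deterministic endpoint algorithm, $\sigma=0$ | $C_0\log\tau/(L\tau)\le\alpha\le2/L$ | No dimension-free guarantee |

Optimal communication rates with local updates are also studied in [14]. The contribution of Theorem 1 is its stepsize range under endpoint access.

### B. Limits of Sampled-Data Feedback

The closest conceptual precedent is the theory of feedback capability of Xie and Guo [17] and Xue and Guo [18]. In [18], no sampled-data controller stabilizes all uncertain Lipschitz systems once the sampling period is too long. It is also classical that sampling can hide an oscillatory mode [19].

Our setting differs in two ways. The algorithm may reset the state before every phase, so instability alone gives no lower bound. The dynamics must also come from a gradient, so the hidden oscillation has to be constructed.

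### C. Scope of the Barrier

The lower bounds concern the plain phase (1). They do not cover local momentum or adaptive local optimizers.

Theorem 2 does not cover randomized algorithms, or algorithms that use a gradient directly even once. In particular, it does not cover the two start-up steps of MILE.

Theorem 3 allows gradients at endpoints, as used by the gradient-tracking method in [5]. Its instance equals a known quadratic outside a slab, so gradients taken outside that slab, for example at start-up, may also be given for free.

**Remark 2.** The barrier can be avoided by changing what a phase computes. An agent may report the gradient at its starting point. Alternatively, it may add the proximal term $\frac\ell2\|z-x\|^2$. The result is a phase for the convex function $f_i+\frac\ell2\|\cdot\|^2$ with correction $h+\ell x$. Lemma 1 then applies for every $\tau$, provided that $\alpha(L+\ell)<2$.

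## VII. Conclusion

For algorithms that use only the endpoints of corrected local gradient steps, negative curvature forces the stepsize to shrink with the number of local updates. For general smooth objectives, we located the limit up to a factor of order $\log\tau$ for deterministic algorithms with exact gradients. With noise, we proved an exponential cost beyond the scale $1/(L\tau)$, up to the order of the dimension. It remains open whether the logarithm in Theorem 2 is necessary, and whether that theorem extends to randomized algorithms or to a few direct gradient evaluations.

## Appendix A: Proofs of Lemma 1 and Theorem 1

### A. Proof of Lemma 1

Define
$$v_t=h-\nabla f_i(z_t),\qquad d=\frac{z_\tau-x}{\alpha\tau},\qquad S=\frac1\tau\sum_{t<\tau}\mathbb E\|v_t\|^2,\qquad s=\frac{\sigma^2}\tau .$$
Minkowski's inequality and the orthogonality of the noise terms give
$$(\mathbb E\|z_t-x\|^2)^{1/2}\le\alpha\tau(\sqrt S+\sqrt s),\qquad t\le\tau. \tag{4}$$
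Averaging $\|v_0\|\le\|v_t\|+L\|z_t-x\|$ over $t$ then yields $\|v_0\|^2\le2\kappa^2(S+s)$.

Apply smoothness at each step, and weak convexity between $x$ and $z_\tau$, to $\varphi=f_i-\langle h,\cdot\rangle$. This gives
$$-\mathbb E\langle v_0,d\rangle-\frac{\alpha\tau\ell}2\mathbb E\|d\|^2\le\frac{\mathbb E\varphi(z_\tau)-\varphi(x)}{\alpha\tau}\le-\Big(1-\frac{\alpha L}2\Big)S+\frac{\alpha\tau L}2s .$$
By (4), $\mathbb E\|d\|^2\le(1+\gamma/2)S+3s/\gamma$. Since $\alpha\tau\ell<2$, we obtain
$$\mathbb E\langle v_0,d\rangle\ge\frac\gamma2S-\frac{3\kappa}\gamma s .$$
We also have $\mathbb E\|d\|^2\le2(S+s)$. Therefore
$$\mathbb E\big\|v_0-\tfrac\gamma4d\big\|^2\le\|v_0\|^2-\frac{\gamma^2}8(S+s)+2\kappa s\le\Big(1-\frac{\gamma^2}{16\kappa^2}\Big)\|v_0\|^2+2\kappa s .$$
The left side equals $\mathbb E\|h^+-\nabla f_i(x)\|^2$. ∎

### B. Proof of Theorem 1

For a random array $u_i(k)$, define the norm $[\![u]\!]^2=\frac1N\sum_i\sum_{k=0}^{K-1}\mathbb E\|u_i(k)\|^2$. Put
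$$a=[\![h_i(k)-\nabla f_i(x_i(k))]\!],\qquad b=[\![h_i(k-1)-\nabla f_i(x_i(k))]\!],$$
$$c=L[\![x_i(k+1)-\bar x(k+1)]\!],\qquad d=[\![\bar h(k)]\!],\qquad\Sigma^2=\frac{32K\kappa^3\sigma^2}{\gamma^2\tau}.$$
Averaging (3) gives $\bar x(k+1)=\bar x(k)-\bar h(k)/(2L)$.

We have the three inequalities
$$a\le\frac b{10}+\Sigma,\qquad c\le\frac1{10}\Big(3c+\frac{a+b}2\Big),\qquad b\le\zeta+a+\frac d2+2c .$$
The first is Lemma 1 applied $J$ times. The second follows from (3) and the contraction of $\widehat W$. The third follows from smoothness and the initialization.

Solving them gives $c\le(a+b)/14$, then $b\le\frac32(\zeta+\frac d2)+\frac{12}7\Sigma$, and finally
$$a+c\le0.3\,\zeta+0.15\,d+1.5\,\Sigma .$$
The descent inequality for $f$ along $\bar x(k)$ gives
$$\sum_{k<K}\mathbb E\|\nabla f(\bar x(k))\|^2+\frac{d^2}2\le4L\Delta+[\![\bar h(k)-\nabla f(\bar x(k))]\!]^2\le4L\Delta+(a+c)^2 .$$
Add $c^2$ to both sides and use $2(a+c)^2\le\zeta^2+\frac12d^2+14\Sigma^2$. Dividing by $K$ completes the proof. ∎

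## Appendix B: Supporting Lemmas for the Proof of Lemma 2

**Lemma 3** (Wells [20]; see [21, Theorem 3.4]). Let $E$ be a subset of a Hilbert space $\mathcal H$. Suppose that $R:E\to\mathbb R$ and $G:E\to\mathcal H$ satisfy, for all $X,X'\in E$,
$$\|G(X')-G(X)\|\le\Lambda\|X'-X\|,\qquad|R(X')-R(X)-\langle G(X),X'-X\rangle|\le\Lambda\|X'-X\|^2. \tag{5}$$
Then $R$ extends to an $8\Lambda$-smooth function on $\mathcal H$ whose gradient on $E$ is $G$.

Indeed, (5) implies condition $(W^{1,1})$ of [21] with constant $8\Lambda$.

On any separable Hilbert space, let $\phi(\xi)=e^{-\|\xi\|^2/2}(\xi^{\otimes j}/\sqrt{j!})_{j\ge0}$ be the Gaussian feature map. It is smooth and satisfies $\langle\phi(\xi),\phi(\xi')\rangle=e^{-\|\xi-\xi'\|^2/2}$. Differentiating this identity shows that its derivatives of each fixed order are uniformly bounded, and that
$$\begin{gathered}\langle\phi,\mathrm D\phi[a]\rangle=0,\qquad\langle\mathrm D\phi[a],\mathrm D^2\phi[b,c]\rangle=0,\\ \langle\mathrm D\phi[a],\mathrm D\phi[b]\rangle=-\langle\phi,\mathrm D^2\phi[a,b]\rangle=\langle a,b\rangle.\end{gathered} \tag{6}$$
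The same identity gives
$$\tfrac12\min\{1,\|\xi-\xi'\|\}\le\|\phi(\xi)-\phi(\xi')\|\le\min\{2,\|\xi-\xi'\|\}. \tag{7}$$

The next lemma provides a direction that no correction can cancel. It relies on the failure of Brouwer's theorem in infinite dimensions, in the spirit of [22].

**Lemma 4.** There are a separable infinite-dimensional Hilbert space $V$ and a universal constant $C_2$ with the following property. For every $\varepsilon>0$ there is a smooth map $v:V\to V$ with $\|v\|\equiv1$ such that:

(i) $\beta(r)=\langle v(r),r\rangle$ satisfies $|\beta|\le C_2\varepsilon$.

(ii) $v$ is $1/\varepsilon$-Lipschitz, and the first two derivatives of $v$ and $\beta$ are bounded in terms of $\varepsilon$ only.

(iii) If $\mu\ge2000\varepsilon$, then $\|r+\mu v(r)-r'-\mu v(r')\|\ge\|r-r'\|/16$ for all $r,r'$.

*Proof.* Replacing $v(r)$ by $v(r/\varepsilon)$ reduces the claim to $\varepsilon=1$.

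Let $V=\bigoplus_{j\ge1}V_j$, where each $V_j$ is separable and infinite-dimensional. Subscripts on vectors denote projections onto the indicated blocks. Put $a_j=\|r_{\ge j}\|^2$.

Let $\mathcal H_0=\{0\}$, and let $\mathcal H_j$ be the closed span of $\{\phi(r):r_{\ge j}=0\}$. These spaces increase, and their union is dense in the closed span of $\phi(V)$. By the kernel formula, the projection of $\phi(r)$ onto $\mathcal H_j$ is $e^{-a_j/2}\phi(r_{<j})$. Choose a linear isometry $S$ that maps $\mathcal H_j\ominus\mathcal H_{j-1}$ into $V_j$ for every $j$, and set $v=S\phi$. Then
$$v(r)_{\le j}=e^{-a_j/2}S\phi(r_{<j}). \tag{8}$$

Let $y$ be $v(r)$, or a first or second derivative of $v$ at $r$ in unit directions. Differentiating (8) gives $\|y_{\le j}\|\le C(1+a_j)e^{-a_j/2}$. On the index set $I_m=\{j:m\le a_j<m+1\}$ we therefore have
$$\|y_{I_m}\|\le C(m+2)e^{-m/2},\qquad\|r_{I_m}\|\le\sqrt{m+1}.$$
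Summing the products over $m\ge0$ gives $|\langle y,r\rangle|\le C$. Together with the bounds on $\phi$, this proves (i) and (ii).

For (iii), let $d=\|r-r'\|$. If $d\le1$, the left side is at least $\mu d/2-d\ge d$ by (7). If $d\ge4\mu$, it is at least $d-2\mu\ge d/2$.

Now let $1<d<4\mu$. Let $j$ be the least index for which $\|r_{\ge j}\|^2$ and $\|r'_{\ge j}\|^2$ are both at most $d$. If $j>1$, we may assume by symmetry that $a_{j-1}>d$. Then (8) gives $\|v(r)_{<j}\|\le e^{-d/2}$, which also holds trivially for $j=1$. Hence
$$|\langle v(r),r-r'\rangle|\le de^{-d/2}+2\sqrt d\le6\sqrt\mu .$$
The inner product of $v(r)$ with $r+\mu v(r)-r'-\mu v(r')$ is thus at least $\mu(1-e^{-1/2})-6\sqrt\mu\ge\mu/4\ge d/16$. ∎

## Appendix C: Proof of Lemma 2

We prescribe all trajectories, together with gradients and function values along them, and then apply Lemma 3. Throughout, $\tau$ is sufficiently large, $\delta=T/\tau$, and $\dot a_t=(a_{t+1}-a_t)/\delta$ for any sequence $a_t$. Sums without limits run over $0\le t<\tau$.

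### A. The Motion in $V$

Fix a smooth function $b\ge0$, not identically zero, with support in $[0,1]$. For $T\ge10$ define
$$p_t=b(\delta t-4)-b(\delta t-T+5),\qquad g_t=(1+\delta)^t,\qquad\dot m_t=m_t+p_t,\quad m_0=0 .$$
Let $I_\pm=\int b(u)e^{\pm u}du$. As $\tau\to\infty$, convergence of Euler's method and of Riemann sums gives
$$\begin{aligned}A&:=-\delta\textstyle\sum p_t\dot m_t\ \to\ I_+I_-e^{T-9}-I_0,\\ B&:=-\delta\textstyle\sum p_tg_t\ \to\ I_+(e^{T-5}-e^4),\\ \mu&:=\delta\textstyle\sum p_t/g_{t+1}\ \to\ I_-(e^{-4}-e^{5-T}).\end{aligned}$$
Here $I_0=2\int b(u)\big(b(u)+\int_0^ue^{u-u'}b(u')du'\big)du$ does not depend on $T$. Fix $T$ so that the first limit exceeds $2$. For large $\tau$ we then have $1\le A\le C$, and $B$ and $\mu$ lie between positive constants.

Fix $\varepsilon$, independent of $\tau$, with $2C_2\varepsilon B\le1/8$ and $2000\varepsilon\le\mu$. Take $V$, $v$ and $\beta$ from Lemma 4.

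Parametrize a starting point $w_0\in V$ and a correction $h\in V$ by $q=(w_0,r)$, where $r=h+w_0$. Write $v=v(r)$ and $\beta=\beta(r)$. Define
$$w_t=w_0+(g_t-1)r+m_tv,\qquad\text{so that}\qquad\dot w_t=g_tr+\dot m_tv=h+w_t+p_tv. \tag{9}$$
After the second pulse we have $m_t=\mu g_t$. In particular,
$$\dot w_0=r,\qquad\dot w_{\tau-2}=g_{\tau-2}(r+\mu v). \tag{10}$$

### B. The Motion in $Y$

We first define several sequences that do not depend on $q$.

Let $b_t$ be the positive multiple of $b(\delta t-4)$ for which $\delta\sum\dot b_t^2=B$. Put
$$P_t=-\delta\sum_{j<t}(p_jg_j+\dot b_j^2).$$
By the definition of $B$, the sequences $p_t,b_t,\dot b_t,P_t$ all vanish when $\delta t\notin[3.5,T-3.5]$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[1,T-1]$ and equals $1$ on $[2,T-2]$. Let $\Lambda=8\log(1/\delta)$, and let $c$ be the convolution of $\chi$ with $\frac\Lambda2e^{-\Lambda|\cdot|}$. This function has the following properties.

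- $|c'|\le\Lambda c$, and $|c'|,|c''|\le C$.
- $c\ge1/2$ on $[3,T-3]$.
- $c\le\delta^4$ outside $[\frac12,T-\frac12]$.

Set $c_t=c(\delta t)$ for $2\le t\le\tau-2$, and $c_t=0$ otherwise. Since $\Lambda\delta\le1$,
$$|\dot c_t|\le2\Lambda c_t\ \ (2\le t\le\tau-3),\qquad|\dot c_1|,|\dot c_{\tau-2}|\le\delta^3,\qquad\dot c_0=\dot c_{\tau-1}=0. \tag{11}$$

For constants $\eta$ and $M$ chosen below, define $s_t=(s_t^1,s_t^2,s_t^3)\in\mathbb R^3$ by $s_0=0$ and
$$\eta^2Mc_tc_{t+1}\dot s_t=-\big(p_t,\ p_t(g_t-1),\ P_t+\tfrac12b_t\dot b_t\big). \tag{12}$$
We take $\dot s_t=0$ whenever the right side vanishes. Put
$$\xi=(w_0,r,\beta),\qquad\mathsf s_t=(s^1_tv,\ s^2_tv,\ s^3_t),\qquad\psi_t=\phi(M\xi)+\mathrm D\phi(M\xi)[\mathsf s_t].$$

The hidden state $y_t\in Y$ has four mutually orthogonal components:
$$y^1_t=\rho\Big(\cos\frac{2\pi t}\tau-1,\ \sin\frac{2\pi t}\tau\Big),\qquad y^2_t=b_t\sqrt{\beta+2C_2\varepsilon},\qquad y^4_t=\eta c_t\psi_t,$$
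$$y^3_t=\begin{cases}\delta^2\phi(w_0),&0<t<\lfloor\tau/2\rfloor,\\ \delta^2\phi(w_{\tau-1}),&\lfloor\tau/2\rfloor<t<\tau,\\0,&\text{otherwise.}\end{cases}$$
Note that $y_0=y_\tau=0$.

The first component is a clock, and the second absorbs the part of the energy that depends on $q$. The third makes the query recoverable from the state near both ends of the phase. The fourth separates different queries and makes the prescribed gradients integrable. Its use of small, rapidly oscillating coordinates follows an idea of Nash [23].

By (12), $\|s_t\|,\|\dot s_t\|\le C/(\eta^2M)$, with $C$ independent of $\eta$ and $M$. By (6), the norms $\|\psi_t\|=(1+\|s_t\|^2)^{1/2}$ and $\|\dot y^4_t\|$ do not depend on $q$. Moreover, $\|\dot y_t^4\|\le C\eta$ whenever $\|s_t\|,\|\dot s_t\|\le1$.

First fix $\eta$ so small that this last bound implies $\delta\sum\|\dot y_t^4\|^2\le1/8$. Then fix $M\ge\max\{1,1/\varepsilon\}$ so large that $\|s_t\|,\|\dot s_t\|\le1$ and
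$$\|\psi_t(q)-\psi_t(q')\|\ge\tfrac14\min\{1,\|q-q'\|\}. \tag{13}$$
To justify (13), let $u=\min\{1,M\|\xi-\xi'\|\}$. The first term of $\psi_t$ changes by at least $u/2$, by (7). Since $\|v-v'\|\le2u$, the second changes by at most $C\|s_t\|u$, with $C$ independent of $M$.

From now on, $C$ may depend on the universal constants $\varepsilon,\eta,M$.

### C. Gradients and Function Values

Define
$$X_t=(w_t,y_t),\qquad G_t=-(p_tv,\ \dot y_t),\qquad R_t=\delta\sum_{j<t}\langle G_j,\dot X_j\rangle .$$
By (9), $\langle G_t,\dot X_t\rangle=-p_t(g_t\beta+\dot m_t)-\|\dot y_t\|^2$. Hence $R_t-P_t\beta$ does not depend on $q$. Since $P_\tau=0$,
$$R_\tau=A-2C_2\varepsilon B-4\delta^3-\delta\sum\|\dot y^4_t\|^2-\delta\sum\|\dot y^1_t\|^2 .$$
The first four terms add up to a number in $[1/2,C]$. The last sum equals $T\rho^2(2\sin(\pi/\tau)/\delta)^2$. We can therefore choose $\rho$ between two positive constants so that
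$$R_\tau=R_0=0\quad\text{for every }q. \tag{14}$$

Let $\partial$ denote the differential with respect to $q$. We claim that
$$\partial R_t=\langle G_t,\partial X_t\rangle. \tag{15}$$
We compute the contribution of each component.

- Since $\langle v,\partial v\rangle=0$, we have $\langle v,\partial w_t\rangle=\langle v,\partial w_0\rangle+(g_t-1)\langle v,\partial r\rangle$.
- We have $\partial y^1_t=0$ and $\dot y^2_t\,\partial y^2_t=\frac12b_t\dot b_t\,\partial\beta$.
- The vectors $y^3_t$ and $y^3_{t+1}$ are constant multiples of one unit vector. Thus $\langle\dot y^3_t,\partial y^3_t\rangle=0$.
- By (6) and $\langle v,\partial v\rangle=0$, we have $\langle\psi_j,\partial\psi_t\rangle=M\langle\mathsf s_j-\mathsf s_t,\partial\xi\rangle$ for all $j$. Thus
$$\langle\dot y^4_t,\partial y^4_t\rangle=\eta^2Mc_tc_{t+1}\big(\dot s^1_t\langle v,\partial w_0\rangle+\dot s^2_t\langle v,\partial r\rangle+\dot s^3_t\,\partial\beta\big).$$

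By (12), these contributions combine to $\langle G_t,\partial X_t\rangle=P_t\,\partial\beta$. This proves (15).

### D. Verification of the Extension Conditions

With the convention $G_\tau=G_0$, the following bounds hold uniformly in $t$ and $q$:
$$\|G_t\|+|R_t|+|\langle v,\dot w_t\rangle|\le C,\qquad\|G_{t+1}-G_t\|\le C\delta. \tag{16}$$
Indeed, $\langle v,\dot w_t\rangle=g_t\beta+\dot m_t$ is bounded, and $\|\dot y^3_t\|\le\delta$. The sequences $p_t,b_t,c_t,s_t$ are bounded together with their first two difference quotients. At $t=0$ and $t=\tau-1$, only $y^3$ and the periodic clock contribute to $G_t$.

By Lemma 4(ii) and the bounds on $\phi$, the first two derivatives of $X_t,G_t,R_t$ in $q$ are also bounded by $C$.

Take $t,t'\in\{0,\dots,\tau-1\}$ and any $q,q'$. Plain, primed and tilded symbols denote values at $(t,q)$, $(t',q')$ and $(t',q)$, respectively. Let $d=\|X'-X\|$. We prove (5) with constant $C\Lambda$. The case $d=0$ then shows that $R$ and $G$ are well defined as functions of the point.

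Since $R$ and $G$ are bounded, we may assume that $d$ is below a small universal constant. Let $\theta$ be $\delta$ times the distance between $t$ and $t'$ modulo $\tau$. The clock gives $\theta\le Cd\le1/4$. From (16) and $y_\tau=y_0$ we obtain
$$\|\widetilde G-G\|\le Cd,\qquad\|y'-\widetilde y\|\le Cd. \tag{17}$$
Write $R'-R-\langle G,X'-X\rangle=E_1+E_2+E_3$, where
$$E_1=\widetilde R-R-\langle G,\widetilde X-X\rangle,\qquad E_2=R'-\widetilde R-\langle\widetilde G,X'-\widetilde X\rangle,\qquad E_3=\langle\widetilde G-G,X'-\widetilde X\rangle .$$

Summing along the shorter arc between $t$ and $t'$ gives
$$E_1=\pm\,\delta\sum_j\langle G_j(q)-G_t(q),\dot X_j(q)\rangle .$$
This remains valid when the arc passes from $\tau-1$ to $0$. In that case $p_t=0$, and we use (14) and $y_\tau=y_0$. The $V$-component of $G_j(q)-G_t(q)$ is a multiple of $v$. Hence (16) gives $|E_1|\le C\theta^2\le Cd^2$, however large $\|r\|$ is.

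It remains to bound $\|G'-\widetilde G\|$, $E_2$ and $E_3$.

*Case 1: $\delta t'\in[3,T-3]$.* Here $c_{t'}\ge1/2$. Since $d$ is small, (13) and (17) give $\|q'-q\|\le Cd$. It follows that $\|G'-\widetilde G\|\le Cd$ and $|E_3|\le Cd^2$. Taylor's theorem and (15) give $|E_2|\le Cd^2$.

*Case 2: $\delta t'\notin[3,T-3]$.* Here $p_t=p_{t'}=0$, so (17) gives $|E_3|\le Cd^2$. Also $R'=\widetilde R$, and only $y^3$ and $y^4$ contribute to $G'-\widetilde G$ and $E_2$.

At time $t'$, each of these two components has position $a\varphi(q)$ and velocity $\dot a\varphi(q)$. Here $a,\dot a$ are scalars independent of $q$, and $\varphi$ has constant norm. The contribution of such a component to $E_2$ is $-\frac12a\dot a\|\varphi(q')-\varphi(q)\|^2$. Therefore
$$|E_2|\le\|G'-\widetilde G\|\,\|y'-\widetilde y\| .$$
It now suffices to show $\|G'-\widetilde G\|\le C\Lambda d$. There are four possibilities.

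1. If $2\le t'\le\tau-3$, then $\dot y^3_{t'}=0$. By (11), $\|G'-\widetilde G\|\le2\Lambda\|y'-\widetilde y\|\le C\Lambda d$.
2. If $t'\in\{0,1,\tau-2,\tau-1\}$ and $t\ne t'$, then $\|G'-\widetilde G\|\le C\delta\le C\theta\le Cd$.
3. If $t=t'\in\{0,\tau-1\}$, then $\|G'-\widetilde G\|=\delta\|\phi(w_t')-\phi(w_t)\|\le d$.
4. If $t=t'\in\{1,\tau-2\}$, then (11) gives $\|G'-\widetilde G\|\le C\delta^3\min\{1,\|q'-q\|\}$. Let $j=0$ if $t=1$, and $j=\tau-1$ otherwise. The component $y^3$ and (7) give $\min\{1,\|w'_j-w_j\|\}\le2d/\delta^2$. By (9), (10) and Lemma 4(iii),
$$\|q'-q\|\le C\delta^{-1}\big(\|w'_t-w_t\|+\|w'_j-w_j\|\big).$$
Hence $\min\{1,\|q'-q\|\}\le Cd/\delta^3$, and $\|G'-\widetilde G\|\le Cd$.

This proves (5) with constant $C\Lambda\le C\log\tau$.

### E. Completion of the Proof

Let $R$ be the extension given by Lemma 3, and set $F(w,y)=-\frac12\|w\|^2+R(w,y)$. By (9), $\dot X_t=h-\nabla F(X_t)$. Since $y_\tau=0$, this proves (b).

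Every point of $V$ is a starting point, so $R=0$ on $V$. The clock component of $\nabla F(0)$ is $-\dot y^1_0\ne0$. This proves (a).

For (c), the components $y^1$ and $y^2$ occupy three fixed dimensions. The correction and all other components lie in the span of nine vectors:
$$w_0,\quad r,\quad v,\quad\phi(w_0),\quad\phi(w_{\tau-1}),\quad\phi(M\xi),$$
and the images of $(v,0,0)$, $(0,v,0)$ and $(0,0,1)$ under $\mathrm D\phi(M\xi)$. ∎

## Appendix D: Proof of Theorem 3

Let $a=\alpha\ell\le2$ and $g=\nu\sigma/\sqrt\tau$. Since $K\ge1$, a small $c_0$ forces both $n$ and $a\tau$ to be large.

Write $x=(w,y)\in\mathbb R\times\mathbb R^{n-1}$, and draw $u$ uniformly from the unit sphere of $\mathbb R^{n-1}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\chi(0)=1$. Set $f_i=\frac L2\|x\|^2$ for $i\ge2$, and
$$f_1=\frac\ell8(\|y\|^2-w^2)+E_u,\qquad E_u=g\lambda\,\chi\Big(\frac w\lambda\Big)\sin\frac{\langle u,y\rangle}\lambda .$$
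Choose $\lambda=Cg/\ell$ so that $\|\nabla^2E_u\|\le\ell/16$. Then $f_1$ is $\ell/2$-smooth, $f$ is $L/4$-strongly convex, and $\nabla f_1(0)=(0,gu)$.

The noise has independent centered Gaussian coordinates. Its variance is $\sigma^2/2$ in $w$ and $\sigma^2/(2(n-1))$ in each coordinate of $y$.

### A. A Phase Leaves the Informative Slab

Fix $u$ and a query to agent 1, and write $z_t=(w_t,y_t)$. Let $t_0=\lceil1/a\rceil$ and $\vartheta=-t_0^{-1/2}\sum_{t<t_0}\omega^w_t$. This variable is independent of the noise components orthogonal to it, and its density is at most $1/\sigma$.

Fix those other components and compare two values $\vartheta>\vartheta'$. Denote the resulting differences of the iterates by $\Delta w_t$ and $\Delta y_t$. If $\|\Delta y_t\|\le\Delta w_t$, the difference of $\alpha\nabla E_u$ has norm at most $\frac a8\Delta w_t$. Consequently,
$$\|\Delta y_{t+1}\|\le\Delta w_t,\qquad\Delta w_{t+1}\ge\Big(1+\frac a8\Big)\Delta w_t+\frac{\alpha(\vartheta-\vartheta')}{\sqrt{t_0}}\mathbf 1_{t<t_0}.$$
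By induction, $\Delta w_t\ge\alpha\sqrt{t_0}(1+a/8)^{t-t_0}(\vartheta-\vartheta')$ for $t\ge t_0$. Since $1+a/8\ge e^{a/9}$, for $t_0\le t\le\tau$ we obtain
$$\mathbb P(|w_t|\le\lambda)\le\frac{2\lambda(1+a/8)^{t_0-t}}{\sigma\alpha\sqrt{t_0}}\le C\nu e^{-at/9}. \tag{18}$$

### B. An Endpoint Carries Little Information

We move the effect of $E_u$ into the noise and delay its early part, as in shifted composition arguments [25]. Let $t_1=\lfloor\tau/2\rfloor\ge t_0$. Define $\pi^w_t=\partial_wE_u(z_t)$ and
$$\pi^y_t=\mathbf 1_{t\ge t_1}\nabla_yE_u(z_t)+\mathbf 1_{t_1\le t<2t_1}(1-a/4)^{t_1}\nabla_yE_u(z_{t-t_1}).$$
Without $E_u$, the recursion is affine and multiplies $y$ by $1-a/4$ at each step. Hence $z_\tau$ equals the endpoint of that recursion driven by the noise $\omega_t+\pi_t$.

Each $\pi_t$ is determined by earlier noise. We apply the chain rule and data processing for the Kullback–Leibler divergence. The divergence of the endpoint law from its law without $E_u$ is at most
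$$\frac1{\sigma^2}\sum_{t<\tau}\mathbb E\big[(\pi_t^w)^2+(n-1)\|\pi^y_t\|^2\big]\le C\nu^2+Cn\nu^3e^{-a\tau/18}\le\frac{Cc_0n}K. \tag{19}$$
Here we used $|\partial_wE_u|\le Cg$, $\|\nabla_yE_u\|\le g\mathbf 1_{|w|\le\lambda}$ and (18).

### C. The Output

Modify the algorithm so that it computes the endpoint gradients of $f_1$ from the known quadratic part. By (18), this changes its run with probability at most $CK\nu e^{-a\tau/9}\le Cc_0\le1/4$.

For the modified algorithm, let $\mathsf P$ be the joint law of $u$, the seed and all endpoints. Let $\mathsf Q$ be the same law with $E_u$ removed. By (19) and the chain rule, $\mathrm{KL}(\mathsf P\|\mathsf Q)\le Cc_0n$.

Write $\hat x=(\hat w,\hat y)$, and let $\mathcal B$ be the event $|\langle u,\hat y\rangle|>\|\hat y\|/10$. Under $\mathsf Q$ the output is independent of $u$. The spherical cap bound [26] therefore gives $\mathsf Q(\mathcal B)\le2e^{-(n-1)/200}$. Data processing gives
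$$\mathsf P(\mathcal B)\log\frac1{\mathsf Q(\mathcal B)}\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log2 ,$$
so $\mathsf P(\mathcal B)\le1/4$ for small $c_0$. Thus, for some fixed $u$, the original algorithm avoids $\mathcal B$ with probability at least $1/2$.

Finally, let $d$ be the gradient at $\hat x$ of the quadratic part of $Nf$. Then $\|d\|\ge\frac34\ell\|\hat x\|$, and so
$$\|N\nabla f(\hat x)-d-(0,gu)\|\le\frac\ell{16}\|\hat x\|\le\frac{\|d\|}{12}.$$
Outside $\mathcal B$ we have $|\langle d,(0,u)\rangle|\le\|d\|/10$, which gives $\|d+(0,gu)\|^2\ge0.9(\|d\|^2+g^2)$. It follows that
$$N\|\nabla f(\hat x)\|\ge\Big(\sqrt{0.9}-\frac1{12}\Big)g\ge\frac45N\|\nabla f(0)\|.\qquad∎$$
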